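# An Elementary Proof and a Correction of Uniform Convergence Rates for Beta Kernel Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of uniform convergence rates for sample averages smoothed by the product beta kernel on fixed or expanding hyperrectangles. The data are *i.i.d.*, the target and the design density have bounded second derivatives, and the response has a conditional moment of order $2+\delta$. The kernel is written as a mixture of indicators of boxes, and one exponential bound then yields both weak and strong convergence. For bounded responses we recover the rate of Hirukawa, Murtazashvili and Prokhorov (2022) under their weaker bandwidth condition alone. For unbounded responses their two main theorems are false as stated, and a term for the largest observation must be added. We determine exactly which tuning sequences preserve their weak rate over all admissible distributions. The same is done for the strong rate on fixed sets. On expanding sets, the additional term in the strong rate is determined up to an arbitrarily small power of the boundary parameters.

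**JEL Classification Codes:** C13; C14.

**MSC Codes:** 62G07; 62G08; 62G20.

**Keywords:** Beta kernel; heavy tails; layer-cake representation; nonparametric regression estimation; rates of convergence.

## 1 Introduction

Asymmetric kernels deal with boundary bias by matching the support of the kernel to that of the data. On the unit interval the usual choice is the beta kernel of Chen (1999). Its shape changes with the design point, so uniform convergence theory for convolution kernels does not apply to it directly. Hirukawa, Murtazashvili and Prokhorov (2022; HMP hereafter) develop such a theory by adapting the scheme of Hansen (2008). This paper offers a shorter route to their main result and corrects its statement. All references to HMP are to the version dated August 6, 2021, the only one examined here.

For a design point $x\in[0,1]$ and a smoothing parameter $b>0$, the kernel and its $p$-variate product are

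$$K_{x,b}(u)=\frac{u^{x/b}(1-u)^{(1-x)/b}}{B\{x/b+1,(1-x)/b+1\}},\quad u\in[0,1],\qquad \mathbb K_{\mathbf x}(\mathbf u)=\prod_{j=1}^pK_{x_j,b_j}(u_j).$$

Let $\mathbf X\in[0,1]^p$ have density $f$, and put $m(\mathbf x)=E(Y|\mathbf X=\mathbf x)$ and $g=mf$. We study the sample average estimator and its uniform error,

$$\hat g_B(\mathbf x)=\frac1n\sum_{i=1}^nY_i\mathbb K_{\mathbf x}(\mathbf X_i),\qquad \Delta_n=\sup_{\mathbf x\in\mathbb S_{\mathbf X}}|\hat g_B(\mathbf x)-g(\mathbf x)|,\qquad \mathbb S_{\mathbf X}=\prod_{j=1}^p[\eta_j,1-\eta_j].$$

Write

$$h_n=\prod_{j=1}^p\sqrt{b_j\eta_j},\qquad a_n=\sqrt{\frac{\ln n}{nh_n}},\qquad \rho_n=\sum_{j=1}^pb_j+a_n.$$

HMP assume *i.i.d.* data, smooth $f$ and $g$, a conditional moment of order $s=2+\delta$, $b_j/\eta_j\to0$ and $a_n\to0$. Their Theorem 1 asserts that $\Delta_n=O_p(\rho_n)$. Their Theorem 2 asserts that $\Delta_n=O(\rho_n)$ almost surely under a further bandwidth condition. Both assertions are false in this generality, so neither can be proved exactly as stated.

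This paper makes three contributions. All are obtained under the conditions of HMP's Theorem 1, with second derivatives understood to be bounded (see Section 2.1).

First, we prove that $\Delta_n=O(\rho_n+d_n)$ almost surely, where

$$d_n=\frac{n^{1/s}}{nh_n},$$

and that $d_n$ can be dropped when $Y$ is bounded. The stochastic part of the proof uses only that each kernel factor is a unimodal density of known height. It needs no Stirling approximation, no derivative of the kernel, no covering of the design points and no truncation remainder. Almost sure convergence requires no separate argument. The complete proof consists of Sections A.1 and A.2.

Second, we show that an additional term is unavoidable. In an explicit example, every assumption of both HMP theorems holds and yet $\Delta_n\to\infty$ in probability.

Third, we locate the range in which the original rate survives. With $V_n=\prod_j\eta_j$, the weak rate $\rho_n$ holds for all admissible distributions if and only if $V_n^{1/s}d_n=O(\rho_n)$. On fixed sets the same condition characterizes the strong rate.

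Several ingredients have precedents. Reducing a kernel estimator to the empirical distribution function by integration by parts goes back to Nadaraya (1965). Bouezmarni and Rolin (2003) do so for the univariate beta density estimator, and theirs is the closest earlier argument for this kernel. Our mixture representation is a form of the same device. They use a global bound on the empirical distribution function, whereas we use a bound that scales with the volume of a box, in the spirit of Stute (1982). Jiang (2017) similarly approximates radial kernels by step functions. Our exponential moment bound is a variant of the truncation method of Fuk and Nagaev (1971), and our lower bound uses the sign change behind Lévy's inequality.

Other approaches use heavier tools. Ouimet and Tolosana-Delgado (2022) treat Dirichlet kernel density estimators by chaining. Portier (2026) treats kernel density estimators through an inequality for VC-subgraph classes. Einmahl and Mason (2005, Theorem 4) combine entropy bounds with Talagrand's inequality for compactly supported convolution kernels. Under $s$ moments they require a window volume of at least $c(\ln n/n)^{1-2/s}$, so a link between moments and bandwidths is familiar in that setting.

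Section 2 states the main results, Section 3 applies them to density and regression estimation, and Section 4 concludes. Proofs are collected in the Appendix.

A *box* is a product of intervals, and $|R|$ is the volume of a box $R$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken on $[0,1]^p$, and "*a.s.*" means almost surely. The letter $C$ denotes finite constants that may change from line to line but never depend on $n$ or $\mathbf x$.

## 2 Main Results

### 2.1 Weak and Strong Uniform Convergence of the Sample Average Estimator

The following conditions are maintained throughout.

**Assumption 1.** The pairs $(Y_i,\mathbf X_i)\in\mathbb R\times[0,1]^p$, $i\ge1$, are *i.i.d.* copies of $(Y,\mathbf X)$.

**Assumption 2.** The functions $f$ and $g$ have continuous and bounded second-order derivatives on $(0,1)^p$.

**Assumption 3.** For some $\delta>0$ and $s=2+\delta$, $\sup_{\mathbf x\in(0,1)^p}E(|Y|^s\,|\,\mathbf X=\mathbf x)f(\mathbf x)<\infty$.

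**Assumption 4.** Each $\eta_j\in(0,1/2)$ is fixed or tends to zero. Moreover, $b_j/\eta_j\to0$ for each $j$, and $a_n\to0$.

These are Assumptions 1–3 and 4W of HMP, with fixed $\eta_j$ also allowed. HMP's wording of Assumption 2 mentions only continuity, but their arguments use boundedness, which the remark below shows cannot be omitted. For their strong theorem they also require

$$a_n^2\Big(\sum_{j=1}^pb_j^{-2}\Big)^{1-\kappa}=O(1)\quad\text{for some }\kappa\in[0,1).\tag{1}$$

We do not use (1).

Assumptions 2 and 3 imply that, for some finite $A$,

$$E\{(1+|Y|)^s\,|\,\mathbf X=\mathbf u\}f(\mathbf u)\le A\quad\text{for all }\mathbf u\in(0,1)^p.\tag{2}$$

Assumption 4 implies that $nV_n\to\infty$. It also implies that $b_j\le\eta_j$ and $1/n\le h_n\le V_n$ for large $n$, and we consider only such $n$.

**Theorem 1.** *Under Assumptions 1–4,*

$$\Delta_n=O(\rho_n+d_n),\quad a.s.$$

*If in addition $Y$ is bounded, then $\Delta_n=O(\rho_n)$, a.s.*

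The corresponding $O_p$ statements follow at once. In particular, both conclusions of HMP hold whenever $h_n\ge cn^{-\delta/(2+\delta)}/\ln n$ for some $c>0$, because then $d_n=O(a_n)$.

**Remark.** Let $p=1$, $X$ be uniform, $Y=\sqrt X$, $b=n^{-1/10}$ and $\eta=n^{-1/20}$. Then $g(x)=\sqrt x$ has a continuous but unbounded second derivative on $(0,1)$. The expansion $\Gamma(z+1/2)/\Gamma(z)=\sqrt z\{1-1/(8z)+O(z^{-2})\}$ shows that the bias at $x=\eta$ is $\{3/8+o(1)\}b/\sqrt\eta$. The stochastic error is $O(a_n)$ by Section A.2, and $a_n=o(b)$. Hence $\Delta_n/\rho_n\to\infty$ *a.s.*

### 2.2 Necessity of the Additional Term

The term $d_n$ measures the effect of a single large response. To see this effect, note that $K_{x,b}$ has its mode at $x$, and that its mean and variance are

$$\mu=\frac{x+b}{1+2b},\qquad \sigma^2=\frac{\mu(1-\mu)}{1/b+3}\le b\min(1,x+b).\tag{3}$$

By Chebyshev's inequality, the interval $[\mu-2\sigma,\mu+2\sigma]$ carries mass at least $3/4$. Therefore

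$$K_{x,b}(x)\ge\frac3{16\sigma}.\tag{4}$$

**Example.** Let $p=1$ and $\delta=1$. Let $X$ be uniform, and let $Y$ be independent of $X$ with $\Pr(Y>y)=y^{-7/2}$ for $y\ge1$. Then $f\equiv1$, $g\equiv7/5$ and $EY^3=7$. Take $b=n^{-3/2}$ and $\eta=1/\ln n$. Since $a_n^2=n^{-1/4}(\ln n)^{3/2}$, Assumptions 1–4 hold, and so does (1) with $\kappa=15/16$.

Each observation satisfies $X_i\in[1/4,3/4]$ and $Y_i>n^{4/15}$ with probability $n^{-14/15}/2$. With probability tending to one, some $i\le n$ does so. All summands of $\hat g_B$ are nonnegative, so (3) and (4) give

$$\hat g_B(X_i)\ge\frac{Y_iK_{X_i,b}(X_i)}n\ge\frac3{16}\,n^{4/15-1+3/4}=\frac3{16}\,n^{1/60}.$$

Thus $\Delta_n\to\infty$ in probability although $\rho_n\to0$. This contradicts Theorems 1 and 2 of HMP.

The gaps in the original proofs lie in the truncation. Display (A9) of HMP applies Markov's inequality to a supremum over $\mathbf x$, although only pointwise expectations have been bounded. Their strong proof raises the truncation level but reuses their (A11), which was derived for the lower level.

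The next theorem gives a lower bound for every tuning sequence.

**Theorem 2.** *Fix $\delta>0$ and sequences satisfying Assumption 4. Let $\varepsilon_n>0$ satisfy $\limsup_nV_n^{1/s}d_n/\varepsilon_n=\infty$. Then there is a distribution satisfying Assumptions 1–3 with this $\delta$ for which $\Delta_n$ is not $O_p(\varepsilon_n)$.*

### 2.3 The Range of Validity of the Original Rate

On a fixed set, $V_n$ is constant and Theorems 1 and 2 match. On an expanding set, the kernel attains height of order $1/h_n$ only near the corners, where few observations fall. Applying the proof of Theorem 1 on dyadic pieces of the cube takes advantage of this.

**Theorem 3.** *Under Assumptions 1–4:*

*(i) $\Delta_n=O_p(\rho_n+V_n^{1/s}d_n)$;*

*(ii) for every $\gamma\in[0,1)$, $\Delta_n=O(\rho_n+V_n^{\gamma/s}d_n)$, a.s.*

Combining this with Theorem 2 for $\varepsilon_n=\rho_n$ gives the following.

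**Corollary 1.** *Fix $\delta>0$ and sequences satisfying Assumption 4. The rate $\Delta_n=O_p(\rho_n)$ holds for every distribution satisfying Assumptions 1–3 if and only if*

$$V_n^{1/s}d_n=O(\rho_n).\tag{5}$$

*For $\Delta_n=O(\rho_n)$ a.s. to hold for every such distribution, (5) is necessary, and $V_n^{\gamma/s}d_n=O(\rho_n)$ for some $\gamma\in[0,1)$ is sufficient. These two conditions coincide when $\mathbb S_{\mathbf X}$ is fixed.*

## 3 Applications

### 3.1 Density Estimation

The density estimator $\hat f_B(\mathbf x)=n^{-1}\sum_i\mathbb K_{\mathbf x}(\mathbf X_i)$ has a bounded response. Theorems 3 and 4 of HMP therefore need no additional term, and the latter does not need (1).

**Theorem 4.** *Under Assumptions 1, 2 and 4, $\sup_{\mathbf x\in\mathbb S_{\mathbf X}}|\hat f_B(\mathbf x)-f(\mathbf x)|=O(\rho_n)$, a.s.*

### 3.2 Regression Estimation

Let $\hat m_B=\hat g_B/\hat f_B$ be the Nadaraya-Watson estimator, and put $r_n=\inf_{\mathbf x\in\mathbb S_{\mathbf X}}f(\mathbf x)$.

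**Theorem 5.** *Suppose that Assumptions 1–4 hold, $m$ is bounded, $r_n>0$ and $(\rho_n+d_n)/r_n\to0$. Then*

$$\sup_{\mathbf x\in\mathbb S_{\mathbf X}}|\hat m_B(\mathbf x)-m(\mathbf x)|=O\{(\rho_n+d_n)/r_n\},\quad a.s.$$

Consider a fixed $\mathbb S_{\mathbf X}$ with $b_j\asymp(\ln n/n)^{2/(4+p)}$. Then $\rho_n$ has the order $(\ln n/n)^{2/(4+p)}$ of Stone's (1982) optimal rate, and

$$d_n\asymp n^{1/s-4/(4+p)}(\ln n)^{-p/(4+p)}.$$

By Corollary 1, $\hat g_B$ attains that rate for all distributions satisfying Assumptions 1–3 if and only if $\delta\ge p/2$. When $\delta\ge p/2$, so does $\hat m_B$, provided that $m$ is bounded and $f$ is positive on $\mathbb S_{\mathbf X}$.

## 4 Conclusion

For *i.i.d.* data under Assumptions 1–4, uniform rates for the beta kernel sample average follow from unimodality, a bound on the height of the kernel and one Chernoff bound for boxes. The rate of HMP is correct for bounded responses. Under $2+\delta$ moments it needs an additional term, whose order is determined exactly for weak convergence and, on fixed sets, for strong convergence. For strong convergence on expanding sets, the gap between $\gamma<1$ and $\gamma=1$ in Corollary 1 is left open. The local linear and mixed-data estimators of HMP are not treated here.

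## A Appendix

### A.1 Useful Lemmata

For a bounded measurable function $\varphi$ on $[0,1]^p$, put

$$D_n(\varphi)=\frac1n\sum_{i=1}^nY_i\varphi(\mathbf X_i)-E\{Y\varphi(\mathbf X)\}.$$

Call $\varphi$ a *unimodal product* if $\varphi(\mathbf u)=\prod_j\varphi_j(u_j)$, where each $\varphi_j$ is bounded and nonnegative and each level set $\{\varphi_j>t\}$ is an interval, possibly empty. Since $K_{x,b}$ increases on $[0,x]$ and decreases on $[x,1]$, the kernel $\mathbb K_{\mathbf x}$ is a unimodal product.

**Lemma A1.** *If $0<b\le\eta\le x\le1-\eta$, then $\sup_uK_{x,b}(u)\le e/\sqrt{b\eta}$.*

**Lemma A2.** *Under Assumptions 1–3, if all $b_j\le1$, then $\sup_{\mathbf x\in(0,1)^p}|E\hat g_B(\mathbf x)-g(\mathbf x)|\le C\sum_jb_j$.*

**Lemma A3.** *Suppose that Assumption 1 and (2) hold. Fix a closed box $Q\subseteq[0,1]^p$, an integer $N\ge\max(2,n|Q|)$, and numbers $\tau>0$ and $0<\lambda\le\delta\ln(1+\tau)/\tau$. Outside an event of probability at most $4N^{-2}$, the following is true. If $|Y_i|\le\tau$ for all $i\le n$ with $\mathbf X_i\in Q$, then every unimodal product $\varphi$ vanishing outside $Q$ satisfies*

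$$|D_n(\varphi)|\le C\left(\lambda\|\varphi\|_1+\frac{\ln N}{n\lambda}\|\varphi\|_\infty\right).\tag{A1}$$

*The constant depends only on $p$, $\delta$ and $A$.*

#### A.1.1 Proof of Lemma A1

For $0<u<1$, the inequality $\ln y\le y-1$ gives

$$b\ln\frac{K_{x,b}(x)}{K_{x,b}(u)}=x\ln\frac xu+(1-x)\ln\frac{1-x}{1-u}\le\frac{(u-x)^2}{u(1-u)}.$$

If $|u-x|\le\sqrt{b\eta}/2$, then $u\in[\eta/2,1-\eta/2]$. In that case $u(1-u)\ge\eta/4$, and the right-hand side is at most $b$. Thus $K_{x,b}\ge K_{x,b}(x)/e$ on an interval of length $\sqrt{b\eta}$. The lemma follows because $K_{x,b}$ integrates to one and has its mode at $x$. ■

#### A.1.2 Proof of Lemma A2

We have $E\hat g_B(\mathbf x)=Eg(\boldsymbol\theta)$, where $\boldsymbol\theta$ has density $\mathbb K_{\mathbf x}$. By (3), $|E\theta_j-x_j|\le b_j$ and $E(\theta_j-x_j)^2\le b_j+b_j^2\le2b_j$. The first and second derivatives of $g$ are bounded, so Taylor's theorem yields

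$$|Eg(\boldsymbol\theta)-g(\mathbf x)|\le C\sum_j\{|E\theta_j-x_j|+E(\theta_j-x_j)^2\}\le C\sum_jb_j.\qquad■$$

#### A.1.3 Proof of Lemma A3

The positive and negative parts of $Y$ both satisfy (2). It therefore suffices to treat $Y\ge0$, with an exceptional probability of $2N^{-2}$.

**Step 1: one box.** For $0\le y\le\tau$, concavity of the logarithm gives $\lambda y\le\delta\ln(1+y)$, that is, $e^{\lambda y}\le(1+y)^\delta$. Consequently, for every real $y$,

$$e^{\lambda\min(y,\tau)}\le1+\lambda y+\lambda^2y^2(1+|y|)^\delta.$$

For $y\le\tau$ this is Taylor's theorem. It extends to $y>\tau$ because the right-hand side increases on $[0,\infty)$.

Let $R\subseteq Q$ be a box, and let $Z=\pm Y\mathbf 1_R(\mathbf X)$ with either sign. By the last display and (2),

$$Ee^{\lambda\min(Z,\tau)}\le\exp(\lambda EZ+A\lambda^2|R|).$$

Independence and Markov's inequality now show that, with probability at least $1-N^{-(3p+2)}$,

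$$\frac1n\sum_{i=1}^n\min(Z_i,\tau)\le EZ+A\lambda|R|+\frac{(3p+2)\ln N}{n\lambda}.\tag{A2}$$

**Step 2: all boxes.** Divide each edge of $Q$ into $N$ equal parts. At most $N^{3p}$ closed boxes have their vertices on this grid. Outside an event of probability $2N^{-2}$, (A2) holds for all of them and for both signs. If also $Y_i\le\tau$ whenever $\mathbf X_i\in Q$, then $\min(Z_i,\tau)=Z_i$. Thus (A1) holds for the indicator of every grid box.

Any box $R\subseteq Q$ satisfies $R^-\subseteq R\subseteq R^+$ for grid boxes $R^\pm$, with $R^-$ possibly empty, such that

$$|R^+|-|R^-|\le2p|Q|/N\le2p/n.$$

Since $Y\ge0$ and $0\le g\le A$,

$$D_n(\mathbf 1_{R^-})-\frac{2pA}n\le D_n(\mathbf 1_R)\le D_n(\mathbf 1_{R^+})+\frac{2pA}n.$$

Because $\lambda\le\delta$ and $N\ge2$, both $1/n$ and $\lambda/n$ are at most $C\ln N/(n\lambda)$. Hence

$$|D_n(\mathbf 1_R)|\le C\left(\lambda|R|+\frac{\ln N}{n\lambda}\right)\quad\text{for every box }R\subseteq Q.\tag{A3}$$

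**Step 3: mixtures of boxes.** For $\mathbf t$ in $T=\prod_j[0,\sup\varphi_j]$, the set $R_{\mathbf t}=\prod_j\{\varphi_j>t_j\}$ is a box contained in $Q$. Moreover,

$$\varphi=\int_T\mathbf 1_{R_{\mathbf t}}\,d\mathbf t,\qquad\int_T|R_{\mathbf t}|\,d\mathbf t=\|\varphi\|_1,\qquad|T|=\|\varphi\|_\infty.$$

By Fubini's theorem, $D_n(\varphi)=\int_TD_n(\mathbf 1_{R_{\mathbf t}})\,d\mathbf t$. Integrating (A3) over $T$ gives (A1). ■

### A.2 Proof of Theorem 1

Put $\tau_n=n^{1/s}$. Since $\sum_i\Pr(|Y_i|^s>i)\le E|Y|^s<\infty$, the Borel-Cantelli lemma gives $|Y_i|\le i^{1/s}$ for all but finitely many $i$, *a.s.* Hence $\max_{i\le n}|Y_i|\le\tau_n$ for all large $n$, *a.s.*

Apply Lemma A3 with

$$Q=[0,1]^p,\qquad N=n,\qquad\tau=\tau_n,\qquad\lambda=\min\{a_n,\ \delta\ln(1+\tau_n)/\tau_n\}.$$

The exceptional probabilities are summable. Also $\|\mathbb K_{\mathbf x}\|_1=1$, and Lemma A1 gives $\|\mathbb K_{\mathbf x}\|_\infty\le e^p/h_n$ for $\mathbf x\in\mathbb S_{\mathbf X}$. Therefore, *a.s.* for all large $n$,

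$$\sup_{\mathbf x\in\mathbb S_{\mathbf X}}|\hat g_B(\mathbf x)-E\hat g_B(\mathbf x)|\le C\left(\lambda+\frac{a_n^2}\lambda\right)\le C\left\{a_n+\frac{a_n^2\tau_n}{\ln(1+\tau_n)}\right\}.$$

The last term in braces is at most $sd_n$. If $Y$ is bounded, take $\tau_n$ to be a positive constant bounding $|Y|$ instead. That term is then $O(a_n^2)=o(a_n)$. Adding the bias bound of Lemma A2 proves both statements. ■

### A.3 Proof of Theorem 2

Choose $c\in(0,1]$ so that $B_n=\prod_j[\eta_j,(1+c)\eta_j]\subseteq\mathbb S_{\mathbf X}$ for large $n$. For $\mathbf x\in B_n$ we have $x_j+b_j\le3\eta_j$. Thus (3) and (4) give $\mathbb K_{\mathbf x}(\mathbf x)\ge10^{-p}/h_n$.

Choose large $n_1<n_2<\cdots$ such that, at $n=n_k$,

$$V_n^{1/s}d_n\ge k2^{k/s}\varepsilon_n\qquad\text{and}\qquad M_k:=nV_n\ge2^k.$$

Put $y_k=(2^{-k}M_k)^{1/s}$. Let $\mathbf X$ be uniform and let $Y$ be independent of $\mathbf X$, with the following law. For each $k\ge1$, place mass $1/(2M_k)$ at each of $\pm y_k$, and place the remaining mass at zero. Then $E|Y|^s=1$, $f\equiv1$ and $g\equiv0$, so Assumptions 1–3 hold.

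Let $n=n_k$. Each observation satisfies $\mathbf X_i\in B_n$ and $|Y_i|\ge y_k$ with probability at least $c^pV_n/M_k=c^p/n$. Hence some $i\le n$ does so with probability at least $1-\exp(-c^p)$.

Condition on all $\mathbf X_l$ and $|Y_l|$. Take the first such $i$, and set $\mathbf x=\mathbf X_i$. Reversing the sign of $Y_i$ preserves the conditional law and changes $\hat g_B(\mathbf x)$ by $2|Y_i|\mathbb K_{\mathbf x}(\mathbf x)/n$ in absolute value. With conditional probability at least $1/2$, therefore,

$$\Delta_n\ge|\hat g_B(\mathbf x)|\ge\frac{10^{-p}y_k}{nh_n}=10^{-p}2^{-k/s}V_n^{1/s}d_n\ge10^{-p}k\varepsilon_n.$$

The unconditional probability of this event is bounded away from zero as $k\to\infty$. ■

### A.4 Proof of Theorem 3

By Lemma A2, only $D_n(\mathbb K_{\mathbf x})$ needs to be bounded. Write $v(u)=\min(u,1-u)$.

**Step 1: a local height bound.** For $0<b\le\eta\le x\le1-\eta$,

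$$K_{x,b}(u)\le\frac4{\sqrt{b\max\{v(u),\eta\}}}.\tag{A4}$$

If $v(u)\le2v(x)$, this follows from Lemma A1 with $v(x)$ in place of $\eta$. Otherwise $|u-x|\ge v(u)/2$ and $v(u)\ge\eta\ge b$. Unimodality gives $K_{x,b}(u)|u-x|\le1$, so that $K_{x,b}(u)\le2/v(u)\le2/\sqrt{bv(u)}$.

**Step 2: dyadic pieces.** Cut the $j$th edge of the cube at $1/2$, and at the points $2^k\eta_j$ and $1-2^k\eta_j$ for all $k\ge0$ with $2^k\eta_j<1/2$. Label the resulting closed intervals $0,1,2,\ldots$, moving inward from each end. An interval with label $k$ has length at most $2^k\eta_j$, and on it

$$2^{k-1}\eta_j\le\max\{v(u),\eta_j\}\le2^k\eta_j\le1.$$

This divides the cube into $O\{(\ln n)^p\}$ boxes $Q$, because $\eta_j\ge V_n\ge1/n$. Almost surely, no observation lies on any of their boundaries.

For a box with labels $k_1,\ldots,k_p$, put $w_Q=2^{k_1+\cdots+k_p}$. By (A4), for $\mathbf x\in\mathbb S_{\mathbf X}$,

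$$|Q|\le w_QV_n\le1,\qquad\|\mathbb K_{\mathbf x}\mathbf 1_Q\|_\infty\le\frac{C}{h_n\sqrt{w_Q}}.$$

In addition, $\sum_Qw_Q^{-c}\le2^p(1-2^{-c})^{-p}$ for every $c>0$.

Suppose that thresholds $\tau_Q>0$ and integers $N_Q$ satisfy

$$\max(2,n|Q|)\le N_Q\le n,\qquad\ln N_Q\le C\ln(1+\tau_Q).\tag{A5}$$

Apply Lemma A3 to the unimodal products $\mathbb K_{\mathbf x}\mathbf 1_Q$ with $\lambda_Q=\min\{a_n,\delta\ln(1+\tau_Q)/\tau_Q\}$, and sum over $Q$. Outside an event of probability $4\sum_QN_Q^{-2}$, we obtain

$$\sup_{\mathbf x\in\mathbb S_{\mathbf X}}|D_n(\mathbb K_{\mathbf x})|\le C\left(a_n+\frac1{nh_n}\sum_Q\frac{\tau_Q}{\sqrt{w_Q}}\right),\tag{A6}$$

provided that $|Y_i|\le\tau_Q$ whenever $i\le n$ and $\mathbf X_i\in Q$.

**For (i).** Fix $r\in(1/s,1/2)$, let $L\ge1$, and take

$$\tau_Q=L(nV_n)^{1/s}w_Q^r,\qquad N_Q=\lceil nw_QV_n\rceil.$$

Since $N_Q\le1+\tau_Q^s\le(1+\tau_Q)^s$, condition (A5) holds for large $n$ with $C=s$. By (2), the probability that the proviso fails is at most

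$$\sum_QnA|Q|\tau_Q^{-s}\le AL^{-s}\sum_Qw_Q^{1-rs}\le CL^{-s}.$$

Also $\sum_QN_Q^{-2}\le C(nV_n)^{-2}\to0$, and the right-hand side of (A6) is at most $C(a_n+LV_n^{1/s}d_n)$. The constants do not depend on $L$, which is arbitrary. This proves (i).

**For (ii).** Put $\omega(\mathbf u)=\prod_jv(u_j)^\gamma$. Since $\gamma<1$, (2) gives $E\{|Y|^s/\omega(\mathbf X)\}<\infty$. As in Section A.2, $\max_{i\le n}|Y_i|^s/\omega(\mathbf X_i)\le n$ for all large $n$, *a.s.*

On $Q$ we have $\omega\le(w_QV_n)^\gamma$. The proviso therefore holds eventually, *a.s.*, with

$$\tau_Q=\{n(w_QV_n)^\gamma\}^{1/s}.$$

Because $\tau_Q\ge n^{(1-\gamma)/s}$, condition (A5) holds with $N_Q=n$. The exceptional probabilities are $O\{n^{-2}(\ln n)^p\}$ and hence summable. Finally, $\gamma/s<1/2$, so the right-hand side of (A6) is $O(a_n+V_n^{\gamma/s}d_n)$. ■

### A.5 Proof of Theorem 4

For the response $Y\equiv1$, Assumption 3 reduces to boundedness of $f$, which follows from Assumption 2. Apply the second statement of Theorem 1. ■

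### A.6 Proof of Theorem 5

By Theorem 4, $\hat f_B\ge r_n/2$ on $\mathbb S_{\mathbf X}$ for all large $n$, *a.s.* Apply Theorems 1 and 4 to the identity

$$\hat m_B-m=\frac{(\hat g_B-g)-m(\hat f_B-f)}{\hat f_B}.\qquad■$$
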